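# Guarantees and Limits of Priority Rules for Caching under Freshness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache whose contents go stale can be managed by scoring each copy and discarding the lowest score. Poojary, Moharir and Jagannathan proposed two such rules: Least Expected Hits (LEH) and Modified Least Popular (M-LP). We ask what fraction of the optimal hit probability these rules guarantee under independent requests, and whether another score can do better. Let $m$ be the cache size and $\kappa$ the ratio of the longest content lifetime to the shortest. For equal lifetimes, LEH always guarantees one half, and its worst-case fraction tends to exactly $3/4$ as $m\to\infty$. For unequal lifetimes, this fraction is $\Theta(1/\kappa)$. We then consider all scores that depend on a copy's popularity, lifetime and age, and do not increase with age. Their best guarantee lies between $\kappa^{-1/m}/22$ and $6\kappa^{-1/(3m)}$. As $m\to\infty$, it tends to one if and only if $\ln\kappa=o(m)$, and M-LP then attains this limit. We also identify regimes of Zipf requests in which M-LP is asymptotically optimal and LEH is not.

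## I. Introduction

When requests are independent and contents never change, the best replacement policy ranks contents by popularity [2]. Such a ranking is convenient because the score of a content does not depend on the rest of the catalogue.

Sensor readings and other real-time data are useful only for a limited time. A popular copy that is about to expire must then be weighed against a less popular copy that has just arrived. Poojary, Moharir and Jagannathan [1] modelled this situation and proposed two rankings. M-LP removes stale copies and otherwise ranks by popularity. LEH ranks by popularity multiplied by remaining lifetime, and was the best policy in their simulations.

In this paper, we ask how much hit probability is lost by relying on a ranking. We compare LEH, M-LP and the whole class of similar rules with the optimal policy.

### A. Related Work

The closest work is [1]. It bounds every policy by the performance of an unlimited cache, and proves that popularity ranking is asymptotically optimal in a Zipf regime where the hit probability tends to one. It gives no guarantee for LEH. Hasslinger *et al.* [3] analyse standard policies in fixed-size caches with time-to-live validation, and propose a score that uses the current time-to-live. Gopalan *et al.* [5] study paging with expiration times under adversarial requests.

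In a related model with ageing costs, Abolhassani *et al.* [6] obtain the optimal policy under an average capacity constraint. Koley and Singh [7] derive a Whittle index policy for a hard constraint and evaluate it by simulation.

For general restless bandits, Verloop [8] proves asymptotic optimality of priority policies for a fixed set of classes, under a global attractor condition. Our positive results need no such condition and are uniform over catalogues. On the negative side, Whittle's index can be arbitrarily poor for non-preemptive machine repair [9], and no index is exactly optimal for deadline scheduling [10]. We know of no earlier worst-case guarantee for LEH, or limit on general scores, in the model of [1].

We borrow several ideas. Knapsack relaxations are standard in caching [4]. Our threshold equation for LEH is modelled on the characteristic time [11], [12]. The factor $1/2$ adapts the usual analysis of greedy assignment with free disposal [13]. Hard instances with widely separated durations are familiar from preemptive online scheduling [14].

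### B. Our Contributions

All results assume independent, identically distributed requests.

(i) We determine the worst-case ratio of LEH within a constant factor for every cache size. For equal lifetimes, we show that it tends to $3/4$ as the cache grows.

(ii) We show that no score of popularity, lifetime and age that is non-increasing in age has a constant guarantee over all lifetimes, whatever the cache size.

(iii) We prove that some score of this kind is asymptotically optimal over all catalogues exactly when $\ln\kappa=o(m)$, and that popularity is then such a score.

(iv) We analyse LEH under Zipf requests, for the two freshness profiles simulated in [1], in regimes where cache space is scarce.

### C. Organisation

Sections II and III give the model and the metrics. Sections IV, V and VI state the results on LEH, general priority rules and Zipf requests. Section VII contains the proofs, and Section VIII concludes.

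## II. System Model

We use the model of [1].

### A. Server and Storage Model

There are $n$ contents of unit size. The cache holds at most $m$ copies and is initially empty.

### B. Request Arrival Model

One request $X_t$ arrives in each slot $t$. Requests are independent, with $\mathbb P(X_t=i)=p_i>0$. Content $i$ has an integer freshness specification $F(i)\ge2$, and we call $L_i=F(i)-1$ its *lifetime*. A copy fetched in slot $s$ has age $t-s$ in slot $t$, and can serve requests in slots $s+1,\dots,s+L_i$. The *spread* of a catalogue is $L_{\max}/L_{\min}$. We write
$$x_i=p_iL_i,\qquad f(x)=\frac{x}{1+x}.$$

### C. Service Model

Let $C_t$ be the set of contents with a fresh cached copy at the start of slot $t$. The request is a hit if $X_t\in C_t$. Otherwise it is a miss and a new copy is fetched. No other fetches occur. A policy decides which copies to keep without seeing future requests.

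A *priority rule* is given by a score $\sigma(p,L,a)$ that is non-increasing in the age $a\in\{0,\dots,L\}$. Copies are removed when they become stale, and a fetched copy is stored if there is room. If the cache is full, the lowest-scoring of the $m+1$ copies is *discarded*. This may be the new copy. Ties between different pairs $(p,L)$ follow a fixed ordering of the pairs, and other ties are arbitrary.

* **LEH** has score $p(L-a)$. Our results on LEH hold for any tie-breaking.
* **M-LP** has score $p$. We number the contents by decreasing popularity, with equal popularities ordered by lifetime. M-LP discards the content with the largest number.

## III. System Performance Metrics

The hit probability of a policy $\mathcal A$ is
$$P_{\mathcal A}=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(X_t\in C_t).$$
We take time averages along a sequence of horizons that attains this limit and on which all averages used below converge. Let $h_i$ be the time average of $\mathbb P(i\in C_t)$. Since $X_t$ is independent of the past, $P_{\mathcal A}=\sum_ip_ih_i$.

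Let $P^*$ be the supremum of $P_{\mathcal A}$ over all policies. The *worst-case ratio* of a rule is
$$R_\sigma(m,\kappa)=\inf P_\sigma/P^*,$$
where the infimum is over all $n$, all popularities and all lifetimes with spread at most $\kappa$.

Misses for $i$ occur at rate $p_i(1-h_i)$, and each makes $i$ available for at most $L_i$ slots. Hence $h_i\le x_i(1-h_i)$, which is the universal bound $h_i\le f(x_i)$ of [1]. Also $\sum_ih_i\le m$. Therefore $P^*\le K(m)$, where
$$K(z)=\max\Big\{\sum_ip_ih_i:\ 0\le h_i\le f(x_i),\ \sum_ih_i\le z\Big\}.$$
The maximum is attained by filling in order of popularity. Scaling a feasible point gives
$$K(z)\ge \frac zm K(m),\qquad 0\le z\le m.\tag{1}$$
Since $L_{\min}p_i\le x_i\le\lambda+(x_i-\lambda)^+$, we also have
$$L_{\min}K(z)\le\lambda z+\sum_i(x_i-\lambda)^+f(x_i)\qquad\text{for all }\lambda\ge0.\tag{2}$$

*Remark 1.* Every lower bound on $R_\sigma$ below is proved with $K(m)$ in place of $P^*$.

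## IV. Performance of the Least Expected Hits Policy

Our first result holds for every cache size.

**Theorem 1.** *For all $m\ge1$ and $\kappa\ge1$,*
$$\frac1{2\kappa}\le R_{\rm LEH}(m,\kappa)\le\frac2\kappa .$$

Thus a large cache does not protect LEH from unequal lifetimes. For equal lifetimes, the next theorem identifies the limiting constant.

**Theorem 2.** *For all $m\ge3$,*
$$\frac34\Big(1-3\sqrt{\frac{\ln m}{m}}\Big)\le R_{\rm LEH}(m,1)\le\frac34\Big(1-\frac1{2\sqrt m}\Big)^{-1}.$$
*In particular, $R_{\rm LEH}(m,1)\to3/4$ as $m\to\infty$.*

The loss arises as follows. Suppose that contents of popularity $2q$ arrive just often enough to fill the cache, while contents of popularity $q$ are abundant. LEH gives up each popular copy halfway through its life, so half of the cache earns half as much as it could. Theorem 2 shows that, in the limit, no catalogue with equal lifetimes is worse.

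## V. Performance of General Priority Rules

We next ask whether a different score can cope with unequal lifetimes. The score may be chosen with knowledge of $m$ and $\kappa$.

**Theorem 3.** *For all $m\ge1$ and $\kappa\ge1$,*
$$\frac{\kappa^{-1/m}}{22}\le R_{\rm M\text{-}LP}(m,\kappa)\le\sup_\sigma R_\sigma(m,\kappa)\le6\,\kappa^{-1/(3m)},$$
*where the supremum is over all priority rules.*

A rule must rank short-lived popular copies against long-lived unpopular ones. If it prefers the latter, it fails when the former could fill the cache. If it prefers the former, rare bursts of them flush out the long-lived copies. The right choice depends on the total traffic of each kind, which the score does not see.

By Theorem 3, a constant guarantee is possible exactly when $\ln\kappa=O(m)$. The next theorem gives the condition for asymptotic optimality.

**Theorem 4.** *Let $m\to\infty$.*

*(a) If $\ln\kappa_m=o(m)$, then $R_{\rm M\text{-}LP}(m,\kappa_m)\to1$.*

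*(b) For every $\gamma>0$, we have $\limsup_m\sup_\sigma R_\sigma(m,e^{\gamma m})<1$.*

*Since $R_\sigma$ is non-increasing in $\kappa$, it follows that $\sup_\sigma R_\sigma(m,\kappa_m)\to1$ if and only if $\ln\kappa_m=o(m)$.*

## VI. Asymptotic Analysis under Zipf Requests

LEH also loses under the uniform and linear freshness profiles used in [1].

**Theorem 5.** *Let $p_i\propto i^{-\beta}$ with $\beta$ fixed, and let $n,m\to\infty$.*

*(a) Suppose that $0<\beta<1/2$, all lifetimes equal $L=o(n)$, and $m/L\to\xi\in(0,\beta]$. Then*
$$\frac{P_{\rm LEH}}{P^*}\to\frac{\beta^{\beta/(1-\beta)}}{1-\beta}.$$

*(b) Suppose that $0<\beta<1$, $F(i)=1+i$, $m=o(n)$ and $m/\ln n\to\infty$. Then $P_{\rm LEH}/P^*\to0$.*

*In both cases, $P_{\rm M\text{-}LP}/P^*\to1$.*

The limit in (a) is about $0.836$ at $\beta=0.2$. In (b), the initial score $x_i\propto i^{1-\beta}$ increases with $i$, so LEH favours the least popular contents.

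*Remark 2.* This does not contradict the simulations of [1]. For example, with their parameters $n=100$ and $F=50$, concavity gives $\sum_if(x_i)\le100f(0.49)<33$. An unlimited cache thus holds fewer than 33 fresh copies on average, while the simulated cache has 30 places. Theorem 5 concerns caches in which space is scarce.

## VII. Proof of Main Results

We first prove three lemmas that are shared by the theorems.

### A. Lemmas for the Lower Bounds

Fix numbers $y_i\in[0,x_i]$. A copy of $i$ with age $a$ has *credit* $(y_i-p_ia)^+$, and is *young* if $p_ia\le y_i$. Let $B_t$ be the event that the cache holds $m$ young copies at the start of slot $t$. Put
$$b=\limsup_t\mathbb P(B_t),\qquad S=\sum_ip_if(y_i).$$

**Lemma 1.** *Let $c\ge1$. Suppose that, whenever a priority rule discards a copy with credit $v>0$ on a miss for $j$ in slot $t$, the event $B_t$ holds and $v\le cy_j$. Then*
$$\sum_ip_i\big(f(y_i)-h_i\big)^+\le cbS,\qquad\text{and hence}\qquad P_\sigma\ge(1-cb)S.$$

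*Proof.* The credit held for content $i$ rises by $y_i$ at each miss for $i$. It falls by at most $p_i$ through ageing in each slot with $i\in C_t$, and it is zero at age $L_i$. Let $d_i$ be the average rate at which it is lost through discards. The credit is bounded, so $p_i(1-h_i)y_i\le p_ih_i+d_i$. Equivalently,
$$p_i\big(f(y_i)-h_i\big)\le\frac{d_i}{1+y_i}.$$
If a copy of $i$ with credit $v$ is discarded on a miss for $j$, then $v\le y_i$, and so
$$\frac v{1+y_i}\le f(v)\le f(cy_j)\le cf(y_j).$$
There is at most one discard per slot, and $B_t$ is independent of $X_t$. Therefore $\sum_id_i/(1+y_i)\le b\sum_jp_j\,cf(y_j)=cbS$. ∎

**Lemma 2.** *Suppose that*
$$\min\Big\{\tfrac12+\sum_i(1-e^{-y_i}),\ 2\sum_if(y_i)\Big\}\le\nu\le m.$$
*Then $b\le(\nu/m)^me^{m-\nu}$ under every policy.*

*Proof.* Let $N$ count the contents $i$ requested in the $w_i=\lfloor y_i/p_i\rfloor$ slots before $t$. Then $B_t$ implies $N\ge m$. For integers $w\ge0$,
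$$e^{-pw}-(1-p)^w\le we^{-p(w-1)}\frac{p^2}2\le\frac p2 .$$
Thus content $i$ contributes at most $1-e^{-y_i}+p_i/2$ to $\mathbb EN$. It also contributes at most $\min(1,y_i)\le2f(y_i)$. Hence $\mathbb EN\le\nu$.

For independent requests, the indicators $\mathbf 1\{X_s=i\}$ are negatively associated, and so are non-decreasing functions of disjoint sets of them [15]. Consequently $\mathbb Ee^{\zeta N}\le\exp(\nu(e^\zeta-1))$ for $\zeta\ge0$. Markov's inequality with $e^\zeta=m/\nu$ completes the proof. ∎

### B. A Lemma for the Upper Bounds

Write $g(k)=k-\sqrt k/2$, so that $g(m)\ge m/2$. If $Z$ is Poisson with mean $k$, then
$$\mathbb E\min(Z,k)=k-\tfrac12\mathbb E|Z-k|\ge g(k).$$

**Lemma 3.** *Let $\rho>1$, $0<\delta<1$ and $k\in\{0,\dots,m-1\}$. Let $\ell>0$ satisfy $\ell\ge k$, and put $\pi=\mathbb P(\mathrm{Poisson}(\delta\ell)\ge m)$. Every priority rule satisfies $R_\sigma(m,\kappa)\le\max(R_1,R_2)$, where*
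$$R_1=\frac{(1+(\rho-1)\delta)\,m}{\rho\,g(m)},\qquad R_2=\frac{\rho\ell+\delta(m-k)/(\kappa\pi)}{\rho\,g(k)+g(m-k)}.$$
*If $\rho(1-\delta)<\kappa$, then $R_{\rm LEH}(m,\kappa)\le R_1$.*

*Proof.* We use two classes of contents. Those of class A have popularity $q$ and lifetime $L'=\lfloor\kappa L\rfloor$. Those of class B have popularity $\rho q$ and lifetime $L$. We prescribe the total request probability of each class, which can be met from below up to $O(q)$. Any remaining probability goes to contents of lifetime $L$ and popularity at most $q^2$. These contribute at most $mq^2$ to the hit probability.

We let $q\to0$ and then $L\to\infty$. All $o(1)$ terms refer to this limit and are uniform in the rule and in time. A given slot has a hit with probability at most $m\rho q$. Hence, in computing the expected occupancy at a given time, we may treat the last $L'$ requests as misses, with error $o(1)$. We need two observations.

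*Reservation.* Suppose that a class has at least $r-o(1)$ requests per lifetime on average. A policy can reserve $r$ places for its most recently fetched copies. By the Poisson limit, these places hold at least $g(r)-o(1)$ fresh copies on average.

*Displacement.* Suppose that $m$ new copies are fetched in an interval, and that each stays fresh and outranks a given older copy until the interval ends. A priority rule cannot discard any of them while the older copy is present. So the older copy is absent after the interval.

Let $a_0=\lceil\delta L\rceil$. For each $(q,L)$, one of the following cases holds.

**Case (i): an A-copy of age $m$ outranks a B-copy of age $a_0$.** Give class B probability $m/L$ and class A probability $1-m/L$. By monotonicity of the score, a B-copy is displaced if the requests at its ages $a_0+1,\dots,a_0+m$ are all of class A. This has probability $1-o(1)$. The mean number of cached B-copies is therefore at most
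$$\frac mL\big(a_0+m+o(1)L\big)=\delta m+o(1).$$
Hence $P_\sigma/q\le m+(\rho-1)\delta m+o(1)$. Reserving the whole cache for B gives $P^*/q\ge\rho g(m)-o(1)$. The ratio is at most $R_1+o(1)$.

**Case (ii): a B-copy of age $a_0$ outranks an A-copy of age $m$.** Give class B probability $\ell/L$ and class A probability $(m-k)/L'$. Divide the time after an A-copy reaches age $m$ into intervals of $a_0$ slots. Independently, each interval contains at least $m$ requests of class B with probability $\pi+o(1)$, and any such interval displaces the copy. The mean number of cached A-copies is therefore at most
$$\frac{m-k}{L'}\Big(m+\frac{a_0}{\pi+o(1)}\Big)+o(1)=\frac{\delta(m-k)}{\kappa\pi}+o(1).$$
The mean number of cached B-copies is at most $\ell$. Reserving $k$ places for B and $m-k$ for A gives $P^*/q\ge\rho g(k)+g(m-k)-o(1)$. The ratio is at most $R_2+o(1)$.

Finally, if $\rho(1-\delta)<\kappa$, then $q(L'-m)>\rho q(L-a_0)$ for large $L$. So LEH falls under Case (i). ∎

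### C. Proof of Theorem 1

Let $\theta_t$ be the lowest cached score in slot $t$ if the cache is full, and zero otherwise. Consider the sum of all cached scores. In slot $t$, ageing lowers it by $\sum_{i\in C_t}p_i$, and a miss for $j$ raises it by $(x_j-\theta_t)^+$. Stale copies leave with score zero. The sum is bounded, so $P_{\rm LEH}$ equals the time average of each of
$$\mathbb E\sum_{i\in C_t}p_i\qquad\text{and}\qquad\mathbb E\sum_{j\notin C_t}p_j(x_j-\theta_t)^+.$$
We have $x_i\ge\theta_t$ for $i\in C_t$, and $|C_t|\theta_t=m\theta_t$. Using $f(x)\le\min(1,x)$ and then (2),
$$\sum_{i\in C_t}x_i+\sum_{j\notin C_t}x_j(x_j-\theta_t)^+\ \ge\ m\theta_t+\sum_i(x_i-\theta_t)^+f(x_i)\ \ge\ L_{\min}K(m).$$
Averaging gives $2L_{\max}P_{\rm LEH}\ge L_{\min}K(m)$, which is the lower bound.

The upper bound is trivial for $\kappa=1$. For $\kappa>1$, apply Lemma 3 with $\rho=\kappa$ and let $\delta\downarrow0$. ∎

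### D. Proof of Theorem 2

**Proof outline:**

1. We choose a level $\Theta$ such that a copy with score above $\Theta$ is rarely discarded.
2. Lemma 1 then bounds LEH below by an unlimited cache with each $x_i$ replaced by $(x_i-\Theta)^+$, up to a small loss.
3. The following inequality compares that cache with (2), content by content.

**Lemma 4.** *Let $\Theta>0$, $\tau=\min(\Theta,2)/3$ and $\lambda=\Theta+\tau$. For every $x\ge0$, with $y=(x-\Theta)^+$,*
$$\lambda(1-e^{-y})+(x-\lambda)^+f(x)\le\tfrac43\,xf(y).$$

*Proof.* Both sides vanish if $y=0$, so let $y>0$ and $x=\Theta+y$. Put $\psi=(1-(1+y)e^{-y})/y$. Then
$$\frac{1-e^{-y}}{f(y)}=1+\psi,\qquad\frac{f(x)}{f(y)}=1+\frac\Theta{y(1+x)}.$$
After division by $f(y)$, the claim becomes
$$\lambda(1+\psi)\le\frac{4x}3\qquad(y\le\tau),\tag{3}$$
$$\lambda\psi+\Big(1-\frac\tau y\Big)\frac\Theta{1+x}\le\frac x3\qquad(y\ge\tau).\tag{4}$$
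We use the bounds
$$\psi\le\frac{3y}{6+4y+y^2}\le\frac y2,\qquad\psi\le\frac3{10}.\tag{5}$$
The first follows from $(6-2y)e^y\le6+4y+y^2$, which holds coefficient by coefficient. For the second, $\psi$ vanishes at $0$ and at infinity, and its critical points satisfy $(1+y+y^2)e^{-y}=1$. The left side starts at $1$, increases on $(0,1)$ and then decreases to zero. So there is one positive root, and it exceeds $1.78$ because $e^{1.78}<5.94<1+1.78+1.78^2$. At that root, $\psi=y/(1+y+y^2)<1.78/5.94<3/10$.

**Case (i): $\Theta\le2$.** Here $\lambda=4\Theta/3$, and (3) follows from $\Theta\psi\le y$. Next, $(y-\Theta)^2\ge0$ gives $(1-\tau/y)\Theta\le x/3$. So (4) follows from $4\Theta\psi(1+x)\le x^2$. By (5), it suffices to show that
$$D=x^2(6+4y+y^2)-12\Theta y(1+x)\ge0.$$
With $u=1/\Theta\ge1/2$,
$$D/\Theta^2=(6-8y+y^2)+u(2y^3-4y^2)+u^2(6y^2+4y^3+y^4).$$
This expression increases in $u$ for $u\ge1/2$. At $u=1/2$, it equals
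$$\tfrac14\big[3+(y-1)^2(y^2+10y+21)\big]>0.$$

**Case (ii): $\Theta>2$.** Here $\tau=2/3$. For fixed $y\le2/3$, inequality (3) holds at $\Theta=2$. It persists for larger $\Theta$ because $1+\psi<4/3$.

For $y\ge2/3$, the tangent at $\Theta=10/3$ gives
$$\frac\Theta{1+x}\le\frac\Theta{\Theta+5/3}\le s:=\min\Big(1,\ \frac\Theta{15}+\frac49\Big).$$
Since $\psi\le3/10$ and $x=\lambda+y-\tau$, inequality (4) follows from
$$(1-\tau/y)s-(y-\tau)/3\le\lambda/30.$$
By the arithmetic-geometric mean inequality, the left side is at most $G(s)=s+\frac29-\frac23\sqrt{2s}$. At $\Theta=2$ we have $G(26/45)<0.084<\lambda/30$. At $\Theta=25/3$ we have $G(1)<0.28<\lambda/30$. Between these points, $s$ and $\lambda$ are affine in $\Theta$ and $G$ is convex. Beyond them, $s=1$ and $\lambda$ increases. Hence $G(s)\le\lambda/30$ for all $\Theta\ge2$. ∎

*Proof of the theorem.* Let all lifetimes equal $L$. Put $\varepsilon=\sqrt{\ln m/m}$ and $\mu=(1-\varepsilon)m-\frac12>0$. If $\sum_i(1-e^{-x_i})\le\mu$, set $\Theta=0$. Otherwise define $\Theta>0$ by
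$$\sum_i\big(1-e^{-(x_i-\Theta)^+}\big)=\mu.\tag{6}$$
Take $y_i=(x_i-\Theta)^+$, so that the credit of a copy is the excess of its score over $\Theta$. LEH discards the lowest score. If that copy has credit $v>0$, then all $m+1$ copies have credit at least $v$. So Lemma 1 applies with $c=1$. Lemma 2 with $\nu=(1-\varepsilon)m$ gives $b\le e^{-m\varepsilon^2/2}=m^{-1/2}$. Thus
$$\sum_ip_i\big(f(y_i)-h_i\big)^+\le\frac S{\sqrt m},\qquad P_{\rm LEH}\ge\Big(1-\frac1{\sqrt m}\Big)S.\tag{7}$$
Note that (7) does not use the equality of lifetimes.

If $\Theta=0$, then $S\ge K(m)$. Otherwise, (2), (6) and Lemma 4 give
$$LK(\mu)\le\sum_i\big[\lambda(1-e^{-y_i})+(x_i-\lambda)^+f(x_i)\big]\le\tfrac43LS.$$
In both cases, (1) yields $S\ge\frac34\frac\mu mK(m)$. The lower bound follows because $(1-m^{-1/2})\mu/m\ge1-3\varepsilon$.

For the upper bound, apply Lemma 3 with $\kappa=1$ and $\rho=2$, and let $\delta\downarrow1/2$. ∎

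### E. Proof of Theorem 3

*Lower bound.* Put $\varepsilon=\kappa^{-1/m}/(4e)$. Choose $k$ and $y_k\in(0,x_k]$ so that, with $y_i=x_i$ for $i<k$ and $y_i=0$ for $i>k$,
$$\sum_if(y_i)=\min\Big(\varepsilon m,\ \sum_if(x_i)\Big).$$
Then $S=K(\varepsilon m)\ge\varepsilon K(m)$.

Suppose that M-LP discards a copy of $i$ with credit $v>0$ on a miss for $j$. This copy is young and $i\le k$. The other $m$ copies have numbers below $i$, so they are young as well. If $j=i$, then $v=y_j$. Otherwise $j<i$, and $v\le x_i\le\kappa x_j=\kappa y_j$.

So Lemma 1 applies with $c=\kappa$. Lemma 2 with $\nu=2\varepsilon m$ gives $\kappa b\le\kappa(2e\varepsilon)^m\le1/2$. Hence $P_{\rm M\text{-}LP}\ge\kappa^{-1/m}K(m)/(8e)$, and $8e<22$.

*Upper bound.* Let $\delta=(2\kappa^{-1/m})^{1/3}$. The bound is trivial if $\delta\ge1$. Otherwise apply Lemma 3 with $\rho=1/\delta$, $k=0$ and $\ell=\delta^2m$. Splitting the Poisson variable into $m$ independent parts gives
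$$\pi\ge(1-e^{-\delta^3})^m\ge(\delta^3/2)^m=1/\kappa.$$
Both $R_1$ and $R_2$ are then at most $4\delta<6\kappa^{-1/(3m)}$. ∎

### F. Proof of Theorem 4

**Proof outline:**

1. We protect the most popular contents, up to a total mean occupancy slightly below $m$.
2. Lemma 2 is now too weak, since $1-e^{-x}>f(x)$. We cannot compare directly with an unlimited cache either, because discards shift later fetch times.
3. We therefore divide the protected contents into small groups. With high probability, the groups stop suffering discards one after another, and the effects of earlier discards disappear.

**Lemma 5.** *Suppose that each $I_i\in\{0,1\}$ is a function of $(\mathbf 1\{X_s=i\})_{s\in W_i}$, where $W_i$ is a finite set of slots. Let $Z=\sum_iI_i$ and $V=\sum_ip_i|W_i|$. For $a>0$,*
$$\mathbb P(Z\ge\mathbb EZ+a)\le\exp\big(-a^2/(2V+4a)\big).$$

*Proof.* Reveal the requests in order. The increment of the Doob martingale of $Z$ in slot $s$ is $\phi_s(X_s)$ minus its conditional mean, where
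$$\phi_s(i)=\mathbb E[I_i\mid\text{past},X_s=i]-\mathbb E[I_i\mid\text{past},X_s\ne i].$$
We have $|\phi_s(i)|\le1$, and $\phi_s(i)=0$ unless $s\in W_i$. So the increments are bounded by $2$, and their conditional variances sum to at most $V$. For such a martingale, the stated bound is Freedman's inequality [16]. ∎

*Proof of (a).* Fix $\varepsilon\in(0,1/5)$, and let $m$ be large in terms of $\varepsilon$. Let $U$ be the longest initial segment of contents with $\sum_{i\in U}f(x_i)\le(1-4\varepsilon)m$. Set $y_i=x_i$ on $U$ and $y_i=0$ elsewhere. By (1), $S\ge(1-4\varepsilon-1/m)K(m)$. As in the previous proof, Lemma 1 applies with $c=\kappa$.

We will show that
$$b\le c_1\kappa e^{-c_2m},\tag{8}$$
where $c_1,c_2>0$ depend only on $\varepsilon$. Then $\kappa b\to0$ uniformly over catalogues when $\ln\kappa=o(m)$, and (a) follows on letting $\varepsilon\downarrow0$.

*Groups.* Call $i\in U$ *heavy* if $x_i>1/\varepsilon$ or $p_i>1/2$, and *light* otherwise. The number $H$ of heavy contents satisfies
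$$H\le1+(1+\varepsilon)\sum_{i\text{ heavy}}f(x_i).$$
For light $i$ we have $x_i\le2f(x_i)/\varepsilon$, so $\sum_{i\text{ light}}x_i\le2m/\varepsilon$. Cut $U$ greedily into consecutive groups $U_1,\dots,U_J$, in each of which the light contents have $\sum x_i\le\varepsilon m$. This sum is at least $\varepsilon m/2$ in every group but the last, so $J\le4/\varepsilon^2+1$.

*Loss of memory.* Choose an integer $M$ with $(1-4^{-1/\varepsilon})^{M-1}\le\varepsilon^2/2$. A *gap* for $i$ is a run of $L_i$ slots without a request for $i$. Immediately after a gap, no policy has a fresh copy of $i$.

For light $i$, define $Y_i(s)$ from the $ML_i$ slots before $s$ as follows. If they contain no gap, set $Y_i(s)=1$. Otherwise, let $Y_i(s)$ indicate whether an unlimited cache has a fresh copy of $i$ at the start of slot $s$. This is determined by the requests for $i$ after the gap.

Since $(1-p_i)^{L_i}\ge4^{-x_i}$, the probability of no gap is at most
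$$\big(1-(1-p_i)^{L_i}\big)^M\le x_i(1-4^{-1/\varepsilon})^{M-1}\le\varepsilon f(x_i).$$
A stationary unlimited cache has a fresh copy with probability $f(x_i)$. Hence $\mathbb EY_i(s)\le(1+\varepsilon)f(x_i)$. Moreover, if M-LP discards no copy of $i$ during these $ML_i$ slots, then
$$\mathbf 1\{i\in C_s\}\le Y_i(s).\tag{9}$$

*A bound for one block.* A *block* consists of $u=\lceil\varepsilon^2L_{\min}/2\rceil$ consecutive slots. Fix $k\le J$ and a block starting at $s$. For light $i\in U_1\cup\dots\cup U_k$, let $I_i$ indicate that at least one of the following holds:

* $i$ is requested during the block;
* $i\in U_k$, and $i$ is requested in the $L_i$ slots before $s$;
* $i$ belongs to an earlier group, and $Y_i(s)=1$.

Put $Z_k(s)=H+\sum_iI_i$. The first condition contributes at most $\varepsilon m+1$ to its mean, and the second at most $\varepsilon m$. Therefore
$$\mathbb EZ_k(s)\le(1+\varepsilon)(1-4\varepsilon)m+2\varepsilon m+2\le(1-\varepsilon/2)m.$$
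Lemma 5 applies with $V\le2Mm/\varepsilon+\varepsilon m+1$, and gives $\mathbb P(Z_k(s)\ge m)\le e^{-c_2m}$.

*Induction over the groups.* A *period* consists of $\lceil ML_{\max}/u\rceil\le2M\kappa/\varepsilon^2+1$ consecutive blocks. For large $t$, take $J$ consecutive periods, the last of which ends with slot $t$. By a union bound, outside an event of probability $c_1\kappa e^{-c_2m}$, we have $Z_k(s)<m$ for all $k$ and all blocks in these periods. Assume that this is so.

We claim that throughout periods $k,\dots,J$, the cache holds fewer than $m$ copies from $U_1\cup\dots\cup U_k$. This union is an initial segment, so the claim implies that M-LP discards none of its copies in those periods.

Assume the claim for $k-1$, which is vacuous when $k=1$. Consider a block starting at $s$ in one of the periods $k,\dots,J$. The preceding $ML_{\max}$ slots contain no discard from an earlier group. So (9) holds for the light contents of those groups. Thus every light content of $U_1\cup\dots\cup U_k$ that is cached during the block has $I_i=1$. The number of copies in question is at most $Z_k(s)<m$, which proves the claim.

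Taking $k=J$ shows that $B_t$ fails. This proves (8).

*Proof of (b).* Choose $\eta\in(0,1)$ so small that $w=(1-\eta)^2$ satisfies $w-1-\ln w<\gamma$. Apply Lemma 3 with $\kappa=e^{\gamma m}$, $\rho=2$, $\delta=1-\eta$ and $k=\ell=\lceil(1-\eta)m\rceil$. Since $m!\le e\sqrt m\,(m/e)^m$,
$$\pi\ge e^{-wm}\frac{(wm)^m}{m!}\ge\frac{e^{-m(w-1-\ln w)}}{e\sqrt m}.$$
So $\kappa\pi\to\infty$. Hence $R_1\to1-\eta/2$ and $R_2\to(2-2\eta)/(2-\eta)$, and both limits are below one. ∎

### G. Proof of Theorem 5

The spread is $1$ in (a) and $n$ in (b). Theorem 4(a) and Remark 1 therefore give $P_{\rm M\text{-}LP}\sim P^*\sim K(m)$ in both cases.

For LEH, take $\Theta$, $y_i$ and $S$ as in the proof of Theorem 2. Let $\underline p=\min\{p_i:y_i>0\}$. From (7) and $\sum_ih_i\le m$,
$$\sum_i\big(h_i-f(y_i)\big)^+\le\Delta:=m-\sum_if(y_i)+\frac S{\underline p\sqrt m}.$$
Each term on the left is at most $f(x_i)$, so these terms are feasible for $K(\Delta)$. Thus
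$$(1-m^{-1/2})S\le P_{\rm LEH}\le S+K(\Delta).\tag{10}$$

*(a)* Let $\varphi(u)=(1-\beta)u^{-\beta}$ on $(0,1]$. Then $np_{\lceil un\rceil}$ converges to $\varphi(u)$ and is bounded by a constant multiple of it. The function $\varphi$ is square integrable, and $L/n\to0$. For a threshold $\theta L/n$ with fixed $\theta\ge0$, dominated convergence shows that both $\frac1L\sum_i(1-e^{-y_i})$ and $\frac1L\sum_if(y_i)$ tend to $\int_0^1(\varphi-\theta)^+$. It also shows that $\frac nLS\to\int_0^1\varphi\,(\varphi-\theta)^+$.

These sums are monotone in $\theta$, and their limits are continuous and strictly decreasing. So the solution of (6) satisfies $n\Theta/L\to\varphi(u_0)$, where
$$\int_0^{u_0}\big(\varphi-\varphi(u_0)\big)=\beta u_0^{1-\beta}=\xi.$$
Hence $\sum_if(y_i)\sim m$ and
$$\frac nLS\to\frac{\beta(1-\beta)}{1-2\beta}\Big(\frac\xi\beta\Big)^{\frac{1-2\beta}{1-\beta}}.$$
Filling the knapsack in order of popularity gives, in the same way, for $0<z<1$,
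$$\frac nLK(zL)\to\frac{(1-\beta)^2}{1-2\beta}\,z^{\frac{1-2\beta}{1-\beta}}.$$
Since $\underline p\ge p_n\asymp1/n$, we have $\Delta=o(m)$, and therefore $K(\Delta)=o(K(m))$. The result follows from (10) on dividing the two limits at $z=\xi$.

*(b)* Here $x_i=x_n(i/n)^{1-\beta}$, with $x_n\to1-\beta$. As $m=o(n)$, equation (6) applies for large $n$. It forces $y_n\to0$, since otherwise a fixed fraction of the $y_i$ would be bounded away from zero along a subsequence. Consequently $y_i=0$ for $i\le n/2$, and $\sum_if(y_i)\sim m$. It follows that $S=O(m/n)$ and $\Delta=o(m)$.

On the other hand,
$$\sum_{i\le k}f(x_i)\asymp n(k/n)^{2-\beta},\qquad\sum_{i\le k}p_if(x_i)\asymp(k/n)^{2-2\beta}.$$
So $K(z)\asymp(z/n)^{(2-2\beta)/(2-\beta)}$ uniformly for $1\le z\le m$. The exponent lies strictly between $0$ and $1$. Hence both $S$ and $K(\max(1,\Delta))$ are $o(K(m))$, and (10) completes the proof. ∎

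## VIII. Concluding Remarks

We compared priority rules with the optimal policy in a cache with freshness constraints and independent requests. LEH counts the hits that a copy can earn but ignores the time for which it occupies a place. In a large cache with equal lifetimes, this costs one quarter of the optimum in the worst case. With unequal lifetimes, LEH can lose a factor proportional to their spread. Ranking by popularity is asymptotically optimal over all catalogues when the logarithm of the spread is small compared with the cache size. Outside that range, no priority rule is.

We have not determined whether LEH guarantees $3/4$ at every finite cache size when lifetimes are equal. The constant in the exponent of Theorem 3 is also open. Finally, our upper bounds do not cover scores that may increase with age.
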